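\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\miss}{\mathit{miss}}

\begin{document}

\title{Coombs Voting and Iterated SP-AV Fully Resist Control,
and Under SETH Exhaustive Search Is Essentially Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erd\'elyi, Nowak, and Rothe showed that sincere-strategy
preference-based approval voting (SP-AV) resists $19$ of the $22$
standard types of electoral control. Fallback voting and normalized
range voting were later shown to resist $20$. We study the system that
repeatedly removes all candidates of lowest SP-AV score, and the
classical Coombs rule, which repeatedly removes all candidates with the
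most last places.

We prove that both systems resist all $22$ types, and that this
resistance is, in two precise senses, the strongest possible for a
system with a polynomial-time winner problem. First, under the Strong
Exponential Time Hypothesis (SETH), none of the $22$ problems can be
solved in time $(2-\varepsilon)^{\nu}$ times a polynomial, where $\nu$
is the number of candidates for candidate control and the number of
voters for voter control. Second, all eight problems with a budget are
W[P]-complete with respect to that budget. It is also NP-hard to
approximate the least sufficient budget within $\nu^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

Whoever organizes an election, whether among people or among software
agents, may be able to change its result without changing a single
ballot. This organizer, the \emph{chair}, can add, delete, or partition
candidates or voters. Bartholdi, Tovey, and Trick~\cite{BTT} proposed
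computational hardness as a defense against \emph{constructive}
control, which aims at electing a given candidate. Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR07} added \emph{destructive} control,
which aims at defeating one. With two further types due to Faliszewski
et al.~\cite{FHHR}, there are $22$ standard control types. A system
\emph{resists} a type if such control can succeed but the chair's
problem is NP-hard.

A central aim of this area is to find natural systems that are easy to
evaluate and as hard to control as possible. An artificial hybrid
resists the $20$ types that were standard when it was
constructed~\cite{HHR09}. Among natural systems, Erd\'elyi, Nowak, and
Rothe~\cite{ENR} obtained $19$ resistances for SP-AV, their adaptation
of a system of Brams and Sanver~\cite{BS}. The best published count we
know of is $20$, attained by fallback voting~\cite{EFRS} and by
normalized range voting~\cite{Men}. Both are vulnerable to destructive
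control by adding and by deleting voters, two types that ranked pairs
does resist~\cite{PX}. Table~\ref{tab:count} compares these counts.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|l|}
\hline
System & Resistant & Immune & Vulnerable & References\\ \hline\hline
Approval & 4 & 9 & 9 & \cite{HHR07}\\
Copeland & 15 & 0 & 7 & \cite{FHHR}\\
Plurality & 16 & 0 & 6 & \cite{BTT,HHR07,FHHR}\\
SP-AV & 19 & 0 & 3 & \cite{ENR}\\
Fallback, normalized range & 20 & 0 & 2 & \cite{EFRS,Men}\\
Coombs, iterated SP-AV & 22 & 0 & 0 & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{\label{tab:count}Behavior with respect to the $22$ control types.}
\end{table}

A count of resistances does not tell how strong they are. An NP-hard
problem may have an algorithm far faster than exhaustive search, may be
easy for small budgets, or may be easy to approximate. The last two
concerns have been studied before. For example, the adding and
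deleting problems that fallback voting resists are
W[2]-hard~\cite{EFRS} (see \cite{BU,LFZL} for other systems), and Bui
et al.~\cite{BCLN} investigate approximation for plurality, approval,
and Condorcet voting.

The purpose of this paper is to meet all three concerns with one
system, for every control type to which they apply. For any system
with a polynomial-time winner problem, the chair can try all subsets
of the candidates or voters, and the problems with a budget belong to
the class W[P]. We show that these generic upper bounds are attained
when SP-AV is applied round by round to eliminate the weakest
candidates. Under SETH, the base $2$ of exhaustive search cannot be
lowered for any of the $22$ types. All eight problems with a budget
are W[P]-complete, and they are NP-hard to approximate within an almost
linear factor. The same holds for the rule of Coombs~\cite{Coo}, which
uses ordinary rankings and never rewrites a ballot. In both systems,
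candidates tied for elimination are removed together.

Several ingredients have precedents. Bartholdi and Orlin~\cite{BO}
recorded binary choices in the order of eliminations to show that the
single transferable vote is hard to manipulate, and Csar et
al.~\cite{CLPS} showed that this rule can evaluate Boolean circuits.
Coombs voting is known to be hard to manipulate~\cite{DNW} and to
shift-bribe~\cite{MNRS}. We claim no priority for individual
NP-hardness statements that may be implicit in such work. Our votes
that detect whether a set is hit are modeled on those
in~\cite{HHR07,ENR}. The new elements are a circuit simulation that
remains sound whichever of its auxiliary candidates the chair removes,
and reductions for all $22$ types that need only constantly many extra
candidates (for candidate control) or voters (for voter control).

Section~\ref{sec:prelims} introduces the systems and problems.
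Section~\ref{sec:results} states and proves the results, and
Section~\ref{sec:concl} discusses their limits and some open questions.

\section{Preliminaries}\label{sec:prelims}

\subsection{Iterated SP-AV and Coombs Voting}

An election $(C,V)$ consists of a finite candidate set $C$ and a list
$V$ of votes, given one by one. Every vote contains a linear order of
$C$. For $R\subseteq C$, the election $(R,V)$ is obtained by
restricting the votes to $R$. In it, a vote \emph{vetoes} its
least-preferred member of $R$, and a \emph{majority candidate} is one
whom more than half of the votes rank best in $R$.

As our arguments concern vetoes, \textbf{we write votes from worst to
best}. Thus $\langle a\ b\ c\rangle$ vetoes $a$ and has $c$ as its
favorite.

An SP-AV vote also approves of all candidates above some point of its
ranking. The rewrite rule of~\cite{ENR} applies when there are at least
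two candidates: a vote approving of nobody is made to approve of its
favorite, and a vote approving of everybody is made to disapprove of
its worst candidate. A candidate's SP-AV score is the resulting number
of approvals.

\begin{definition}\label{def:systems}
The following systems start with $R=C$ and proceed in rounds.
\begin{enumerate}
\item \emph{Iterated SP-AV.} If all members of $R$ have the same SP-AV
score in $(R,V)$, they are the winners. Otherwise, all members with the
lowest score are removed from $R$.
\item \emph{Veto elimination.} If all members of $R$ have equally many
vetoes in $(R,V)$, they are the winners. Otherwise, all members with
the most vetoes are removed from $R$.
\item \emph{Coombs voting.} If $(R,V)$ has a majority candidate, that
candidate is the only winner. Otherwise, the round is as in veto
elimination.
\end{enumerate}
\end{definition}

This formulation of Coombs voting is the one in~\cite{HP}. Veto
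elimination also goes by the name of Coombs in the literature. All
three systems are anonymous and neutral, and their winners can be
computed in polynomial time.

\subsection{Control Problems}

We use the problems of~\cite{ENR}. Each instance contains an election
and a designated candidate $c$. The constructive question is whether
the chair can make $c$ the unique winner. The destructive question is
whether the chair can ensure that $c$ is not a unique winner. There are
eleven kinds of action.

\begin{description}
\item[Adding candidates (two kinds).] Add members of a given set of
spoiler candidates, either at most $\ell$ or arbitrarily many.
\item[Deleting candidates.] Delete at most $\ell$ candidates other
than $c$.
\item[Partition of candidates (two kinds).] Split $C$ into $C_1$ and
$C_2$. Those promoted from $(C_1,V)$ meet all of $C_2$ in the final.
\item[Run-off partition of candidates (two kinds).] Split $C$ into
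$C_1$ and $C_2$. Those promoted from $(C_1,V)$ and $(C_2,V)$ meet in
the final.
\item[Adding voters.] Add at most $\ell$ votes from a given pool.
\item[Deleting voters.] Delete at most $\ell$ votes.
\item[Partition of voters (two kinds).] Split $V$ into $V_1$ and $V_2$.
Those promoted from $(C,V_1)$ and $(C,V_2)$ meet in the final.
\end{description}

Finals use all of $V$. Each partition action comes in model TP, where
all winners of a subelection are promoted, and in model TE, where only
a unique winner is. The eight problems whose input includes a budget
$\ell$ are called \emph{budgeted}. We let $\nu$ be the total number of
candidates of an instance in the $14$ candidate-control problems, and
its total number of voters in the eight voter-control problems.

\subsection{A Brief Comparison of the Three Systems}

Suppose every voter approves of all candidates except his or her worst
one. In any $(R,V)$ with $|R|\ge2$, the rewritten vote then approves of
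everyone except the candidate it vetoes. On such votes iterated SP-AV
agrees with veto elimination in every subelection, so it inherits
susceptibility and all lower bounds from that system.

It therefore suffices to treat the other two systems. From now on,
``$w$ \emph{wins}'' means that $w$ is the unique winner under both veto
elimination and Coombs voting. Call $w\in R$ \emph{safe in $(R,V)$} if,
for every $R'\subseteq R$ with $w\in R'$ and $|R'|\ge2$, some candidate
has more vetoes than $w$ in $(R',V)$.

\begin{lemma}\label{lem:safe}
Suppose veto elimination on $(C,V)$ reaches a set $R$ (possibly $C$)
such that $w$ is safe in $(R,V)$, and no earlier round has a majority
candidate. Then $w$ wins $(C,V)$.
\end{lemma}

\begin{proof}
Both systems reach $R$. From there, veto elimination never removes $w$
and does not stop until $w$ is alone. Safety for two-element sets says
that a majority prefers $w$ to each other member of $R$. So nobody but
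$w$ can become a majority candidate.
\end{proof}

\subsection{Susceptibility, Resistance, and Stronger Notions of Hardness}

A system is \emph{susceptible} to a control type if an action of that
type can sometimes achieve a goal that the uncontrolled election does
not meet. Otherwise it is \emph{immune}. A susceptible system is
\emph{vulnerable} if the control problem is in P, and \emph{resistant}
if it is NP-hard. To \emph{approximate} a budgeted problem within
$\rho$ means to find, whenever some budget suffices, a successful
action whose size is at most $\rho$ times the least such budget.

We reduce from two NP-complete problems.

\begin{description}
\item[Name] Hitting Set.
\item[Instance] A set $U=\{u_1,\dots,u_N\}$, a list $\cS$ of subsets of
$U$, and a nonnegative integer $k\le N$.
\item[Question] Is there an $H\subseteq U$ with $|H|\le k$ and
$\miss(H)=0$, where $\miss(H)$ counts the members of $\cS$ disjoint
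from $H$?
\end{description}

SETH~\cite{IP} asserts that for every $\varepsilon\in(0,1)$ there is a
$d$ such that $d$-SAT with $N$ variables cannot be solved in time
$O((2-\varepsilon)^N)$.

\begin{theorem}[Cygan et al.~\cite{Cyg}]\label{thm:cygan}
If SETH holds, then for every $\varepsilon\in(0,1)$ there is a $d$ such
that Hitting Set with sets of size at most $d$ cannot be solved in time
$O((2-\varepsilon)^N)$.
\end{theorem}

We assume that $N\ge20$, that $5\le k\le N-5$, that $\cS$ contains
$\{u_1\},\dots,\{u_5\}$, and that no element occurs in more members of
$\cS$ than $u_1$. To achieve this, add $20$ new elements, put five of
them into $\cS$ as singletons, raise $k$ by five, and repeat the first
singleton often enough. Every yes-instance has a hitting set of size
exactly $k$.

\begin{description}
\item[Name] Weighted Circuit Satisfiability.
\item[Instance] A circuit $F$ with $N$ inputs, built from binary NAND
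gates, and an integer $k$ with $1\le k\le N$.
\item[Question] Does $F$ accept an assignment with exactly $k$ ones?
\end{description}

With parameter $k$, this problem is W[P]-complete. The class W[P]
contains all of $\mathrm{W[1]}\subseteq\mathrm{W[2]}\subseteq\cdots$,
and it contains every problem that can be decided on instances $I$ with
parameter $k$ in polynomial time after guessing $O(k\log|I|)$
bits~\cite{FG}.

\section{Results for Coombs Voting and Iterated SP-AV}\label{sec:results}

\begin{theorem}\label{thm:main}
Each of the three systems of Definition~\ref{def:systems} has the
following properties, for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item It is resistant to all $22$ control types.
\item If SETH holds, none of its $22$ control problems can be solved in
time $(2-\varepsilon)^{\nu}\,|I|^{O(1)}$, where $|I|$ is the instance
size.
\item Its eight budgeted problems are $\mathrm{W[P]}$-complete with
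parameter $\ell$.
\item Unless $\mathrm{P}=\mathrm{NP}$, none of its eight budgeted
problems can be approximated within $\nu^{1-\varepsilon}$ in polynomial
time.
\end{enumerate}
\end{theorem}

Section~\ref{sec:susc} establishes susceptibility.
Sections~\ref{sec:cand} and~\ref{sec:voter} reduce Hitting Set to each
of the $22$ problems in polynomial time with $\nu\le N+44$; see
Table~\ref{tab:map}. This proves part~1. It also proves part~2: an
algorithm with the stated running time would solve Hitting Set, for
every fixed bound on the set size, in time
$(2-\varepsilon)^{N+O(1)}N^{O(1)}=O((2-\varepsilon/2)^N)$, contrary to
Theorem~\ref{thm:cygan}. Parts~3 and~4 are proved in
Section~\ref{sec:budget}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
Control by & Constructive & Destructive & Theorem\\ \hline\hline
Adding candidates (both kinds) & $N+44$ & $N+44$ & \ref{thm:cand}\\
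Deleting candidates & $N+1$ & $N+44$ & \ref{thm:ccdc}, \ref{thm:cand}\\
(Run-off) partition of candidates & $N+44$ & $N+44$ & \ref{thm:cand}\\
Adding or deleting voters & $N+1$ & $N+1$ & \ref{thm:avdv}\\
Partition of voters & $N+2$ & $N+2$ & \ref{thm:pv}\\ \hline
\end{tabular}
\caption{\label{tab:map}The value of $\nu$ in the reductions from
Hitting Set with $N$ elements. The partition rows cover both TE and TP.}
\end{table}

\subsection{Susceptibility}\label{sec:susc}

\begin{lemma}
The three systems are susceptible to all $22$ control types.
\end{lemma}

\begin{proof}
Let $(x,y,z)$ denote the electorate with $x$ votes
$\langle a\ b\ c\rangle$, $y$ votes $\langle b\ c\ a\rangle$, and $z$
votes $\langle c\ a\ b\rangle$. If one group is larger than each of the
others, its favorite wins. So $c$ wins $(5,4,3)$. In this electorate
$a$ beats $c$ head to head, and $b$ beats $a$.

Deleting $b$, or deleting two votes of the first group, changes the
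winner from $c$ to $a$. Adding them back changes it from $a$ to $c$.
The candidate partition $C_1=\{a,c\}$, $C_2=\{b\}$ elects $b$. So does
the voter partition into $(3,4,0)$ and $(2,0,3)$, whose parts are won
by $a$ and $b$. No subelection is tied. Hence each of the eleven kinds
of action can replace one unique winner by another.
\end{proof}

\subsection{Candidate Control}\label{sec:cand}

Our first construction evaluates a circuit, one gate per round, and
then tests the sign of a polynomial. This subsection needs only the
test. The circuit is used in Section~\ref{sec:budget}.

A \emph{program} has a sequence of \emph{nodes}
$u_1,\dots,u_N,a_1,\dots,a_s$, where $N,s\ge0$. The $u_j$ are
\emph{free} nodes. Each $a_i$ is either a \emph{switch} or a NAND
\emph{gate} whose two arguments are earlier nodes. (A repeated argument
counts twice.) The program also has a multilinear polynomial
\[
f(x)=\sum_S\alpha_S\prod_{e\in S}x_e
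\]
with integer coefficients and one variable per node. We require $f$ to
be odd on every $0$-$1$ assignment, and we call $f$ \emph{positive} if
it is positive on all of them.

\begin{construction}\label{con:circuit}
Given a program, put
\[
W=\sum_S|\alpha_S|,\qquad \delta=W+5,\qquad B=10(s+1)\delta,\qquad
h=20(s+2).
\]
The candidate set $C$ consists of the free nodes, the pairs
$P_i=\{a_i,b_i\}$ for $1\le i\le s$, the pair $P_{s+1}=\{q,r\}$, two
candidates $p$ and $t$, and the \emph{sinks} $z_1,\dots,z_h$, with
indices taken modulo $h$. Fix an order
$\pi=\langle r\ t\ \cdots\ p\ q\rangle$ of $C$, and let $\pi'$ be $\pi$
with $r$ and $t$ exchanged.

For a sequence $\sigma$ of candidates, the \emph{bundle} $[\sigma]$
consists of $h$ votes. To obtain the $j$th, concatenate $\sigma$,
$z_j$, and $\pi$, keep only the first occurrence of each candidate, and
move $z_{j+1}$ to the end, which is the best position. The list $V$
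consists of the following bundles.
\begin{enumerate}
\item For each $S$, there are $|\alpha_S|$ bundles $[S\ r]$ if
$\alpha_S>0$, and $|\alpha_S|$ bundles $[S\ q]$ if $\alpha_S<0$. Here
$S$ is listed from its latest node to its earliest.
\item For each gate $a_i$ and each of its arguments $e$, there are two
bundles $[e\ b_i]$.
\item For $1\le i\le s$, $e\in P_i$, and $e'\in P_{i+1}$, there are
$(i+1)\delta$ bundles $[e\ e']$.
\item For each $e\in P_1\cup\dots\cup P_s$, there are enough bundles
$[e]$ that exactly $B$ bundles of groups 1--4 begin with $e$.
\item There are three bundles $[a_i]$ for each gate $a_i$, and $\delta$
bundles $[e]$ for each $e\in P_1$.
\item There are $B$ bundles each of $[q]$, $[\pi]$, and $[\pi']$.
\end{enumerate}
\end{construction}

Group~4 is well defined, because at most $W+4s+2(s+1)\delta\le0.3B$
bundles of groups 1--3 begin with any given candidate. At most $2B$
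bundles begin with any one of the $2s+3$ members of
$P_1\cup\dots\cup P_{s+1}\cup\{t\}$, and at most $W+4s\le B$ begin with
a free node. Hence
\begin{equation}\label{eq:bundles}
\text{the number of bundles is at most } 2B(2s+4)=hB/5.
\end{equation}
In particular, the election has size polynomial in $N+s+W$.

For $R\subseteq C$, let $v_R(c)$ be the number of vetoes of $c$ in
$(R,V)$, divided by $h$. Let $x^R$ be the assignment with $x^R_e=1$
exactly if $e\notin R$.

\begin{lemma}\label{lem:test}
If $q,r\in R$, then $v_R(r)-v_R(q)\ge f(x^R)$. Equality holds if $R$
also contains $t$ and all sinks.
\end{lemma}

\begin{proof}
A bundle $[\sigma\ q]$ or $[\sigma\ r]$ of groups 1, 3, and 5 gives all
its vetoes to $q$ or $r$, respectively, if no member of $\sigma$ is in
$R$. Otherwise it vetoes neither of them. So group~1 contributes
$f(x^R)$ to the difference, while the bundles of this form in groups 3
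and 5 cancel. The bundles $[q]$ and $[\pi]$ of group~6 cancel as well.
Every remaining vote lists $r$ before $q$, and lists $t$ or a sink
before $r$. It never vetoes $q$, and it can veto $r$ only if $t$ or a
sink is missing.
\end{proof}

For voter control we will need to tolerate small changes to the votes.
A \emph{$T$-variant} of $V$ is a list obtained from $T$ copies of $V$
by fewer than $T$ additions and deletions of votes. Thus $V$ is a
$1$-variant of itself. If one candidate has more vetoes than another in
$(R,V)$, the same is true in every $T$-variant, since copying turns the
lead into one of at least $T$.

\begin{lemma}\label{lem:sound}
Let $V'$ be a $T$-variant of $V$ and let $R\subseteq C$.
\begin{enumerate}
\item If $p\in R$ and $q\notin R$, then $p$ is safe in $(R,V')$.
\item If $q\in R$ and $r\notin R$, then $q$ is safe in $(R,V')$.
\item If $q\in R$ and $f$ is positive, then $q$ is safe in $(R,V')$.
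\end{enumerate}
\end{lemma}

\begin{proof}
Each hypothesis passes to subsets that contain the candidate in
question. So it suffices to assume $|R|\ge2$ and to find someone with
more vetoes than that candidate in $(R,V)$.

1. A vote can rank only $q$ and its favorite sink above $p$. So $p$ has
no veto if $|R|\ge3$, and at most one of the $h\ge40$ vetoes of each
bundle if $|R|=2$.

2. At most $B+W+2(s+1)\delta\le1.3B$ bundles $[\sigma]$ have $q$ in
$\sigma$ and $\sigma\notin\{\pi,\pi'\}$. In every other bundle, all
votes rank $q$ second best and have distinct favorites, so at most one
of them vetoes $q$. By~\eqref{eq:bundles}, $v_R(q)\le1.5B$. Let $c$ be
the first member of $R$ in $\pi$. Then $c\ne q$, and $c$ is also first
in $\pi'$ because $r\notin R$. It receives at least $h-1$ vetoes from
each bundle $[\pi]$ or $[\pi']$. Thus $v_R(c)\ge2B(1-1/h)>1.5B$.

3. Use part~2 if $r\notin R$, and Lemma~\ref{lem:test} otherwise.
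\end{proof}

The next lemma shows that the election runs the program when its
auxiliary candidates are all present.

\begin{lemma}\label{lem:run}
Let $R_0\subseteq C$ omit only free nodes. Let $V'$ be a $T$-variant of
$V$ in which every added or deleted vote is from a bundle $[a_i]$ or
$[b_i]$ with $a_i$ a switch. For each switch $a_i$, let $d_i$ be the net
number of votes added from $[a_i]$ minus the net number added from
$[b_i]$, and assume $d_i\ne0$. Define a $0$-$1$ assignment $y$ as
follows: a free node has value $1$ iff it is not in $R_0$, a switch
$a_i$ has value $1$ iff $d_i>0$, and a gate has the NAND of the values
of its arguments.

Then $p$ wins $(R_0,V')$ if $f(y)<0$, and $q$ wins it if $f(y)>0$.
\end{lemma}

\begin{proof}
We show by induction that round $i\le s$ of veto elimination removes
only $a_i$ if $y_{a_i}=1$, and only $b_i$ otherwise. Let
$1\le i\le s+1$, assume the claim for the earlier rounds, and let $R$
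be the set at the start of round $i$. We first count vetoes in $(R,V)$.
All sinks are present, so the $j$th vote of $[\sigma]$ vetoes a member
of $\sigma$ or $z_j$.

For a gate $a_j$, put $w(a_j)=3$ and let $w(b_j)$ be twice the number
of its arguments outside $R$. For a switch, put $w(a_j)=w(b_j)=0$. For
$e\in P_j$ with $i\le j\le s$ we have
\begin{equation}\label{eq:pair}
v_R(e)=\begin{cases}B+i\delta+w(e)&\text{if } j=i,\\
B+w(e)&\text{if } j>i.\end{cases}
\end{equation}
Indeed, the bundles of groups 1--4 beginning with $e$ contribute $B$.
A bundle of group~1 whose set $S$ contains $e$ in another position
begins with a later node, which is still present. Groups 2 and 5
supply $w(e)$. The term $i\delta$ comes from group~5 if $i=1$. If
$i>1$, it comes from group~3, as exactly one member of $P_{i-1}$ is
gone.

The other candidates satisfy the following bounds.
\begin{itemize}
\item The survivor of a pair $P_j$ with $j<i$ has
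$v_R\le B+j\delta+4+W<B+i\delta$.
\item Both $q$ and $r$ have $v_R\le B+W$ if $i\le s$, and
$v_R\ge B+i\delta$ if $i=s+1$.
\item The free nodes, $p$, and $t$ have $v_R\le B$, and the sinks have
$v_R\le B/5$ by~\eqref{eq:bundles}.
\end{itemize}
So both members of $P_i$ have more vetoes than everyone else in
$(R,V)$, and hence in $(R,V')$.

Let $i\le s$. If $a_i$ is a gate, then by~\eqref{eq:pair} $b_i$ is
strictly ahead if both arguments are gone, and $a_i$ is strictly ahead
otherwise. These inequalities carry over to $V'$. If $a_i$ is a switch,
the pair is tied in $(R,V)$. Changed votes that belong to other
switches veto members of other pairs or sinks, so $a_i$ leads $b_i$ by
exactly $d_i$ in $(R,V')$. This completes the induction.

In round $s+1$ we have $x^R=y$. By Lemma~\ref{lem:test}, this round
removes only $q$ if $f(y)<0$, and only $r$ if $f(y)>0$. By
Lemma~\ref{lem:sound}, $p$ or $q$, respectively, is then safe. All
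sinks are present in these $s+1$ rounds, so nobody is the favorite of
more than $T|V|/h+T$ of the at least $T|V|-T$ votes. Since
$|V|\ge h\ge40$, this is no majority, and Lemma~\ref{lem:safe} applies.
\end{proof}

\begin{theorem}\label{thm:cand}
Hitting Set reduces in polynomial time, with $\nu=N+44$, to each of the
$13$ candidate-control problems other than constructive control by
deleting candidates.
\end{theorem}

\begin{proof}
Apply Construction~\ref{con:circuit} with free nodes $U$, with $s=0$,
and with
\[
f(x)=2\Bigl(N-\sum_{u\in U}x_u-k
+(k+1)\sum_{S\in\cS}\prod_{u\in S}x_u\Bigr)-1 .
\]
There are $N+44$ candidates. For $H=R\cap U$ we have
$f(x^R)=2(|H|-k+(k+1)\miss(H))-1$. This is negative exactly if $H$ is a
hitting set of size at most $k$.

Designate $p$ in the constructive cases and $q$ in the destructive
ones. For adding candidates, $U$ is the set of spoilers. Wherever there
is a budget, let it be $N$.

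In a no-instance $f$ is positive. By Lemmas~\ref{lem:sound}
and~\ref{lem:safe}, $q$ wins every subelection in which it takes part.
Since $q$ cannot be deleted, it wins after every action, and the chair
fails in all $13$ problems.

In a yes-instance, let $H$ be a hitting set of size $k$ and put
$R_0=C-(U-H)$. By Lemma~\ref{lem:run}, $p$ wins $(R_0,V)$. The chair
obtains this election by adding $H$ or by deleting $U-H$. In the
partition cases, take $C_1=R_0$ and $C_2=U-H$. With or without run-off,
and in both TE and TP, the final contains $p$ but not $q$. So $p$ wins
it by Lemma~\ref{lem:sound}.
\end{proof}

In the remaining case the chair could simply delete $q$. As for
SP-AV~\cite{ENR}, this case needs a separate construction.

\begin{theorem}\label{thm:ccdc}
Hitting Set reduces in polynomial time, with $\nu=N+1$, to constructive
control by deleting candidates.
\end{theorem}

\begin{proof}
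Let $n=|\cS|$ and $c=4n$. Let $\deg(u)$ count the members of $\cS$
containing $u$, and put $D=\deg(u_1)$ and $K=c(2N-k)+2D-1$. The
candidates are $U\cup\{p\}$, with $p$ designated, and the budget is
$N-k$. With $\pi=\langle u_1\cdots u_N\ p\rangle$, there are the
following votes:
\begin{enumerate}
\item for each $u\in U$, $c$ copies of $\pi$ with $u$ moved to the front;
\item for each $u\in U$, $c$ copies of $\pi$ with $u$ moved to the end;
\item for each $S\in\cS$, two votes $\langle S\ p\ (U-S)\rangle$, with
$S$ ordered as in $\pi$;
\item $K$ votes $\langle p\ u_1\cdots u_N\rangle$.
\end{enumerate}

Consider the candidate set $H\cup\{p\}$, where $H\subseteq U$ and
$|H|\ge2$. Let $b$ be the first member of $H$ in $\pi$. Then $b$ has
$c(N-|H|+1)+c(N-1)+2\deg(b)$ vetoes, $p$ has $K+2\miss(H)$, and
everyone else has at most $2c+2D<K$. The lead of $b$ over $p$ is
\[
\Delta(H)=c(k-|H|)+1-2(D-\deg(b))-2\miss(H).
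\]
This is positive if $|H|<k$, since $D$ and $\miss(H)$ are at most $n$.
It is also positive if $H$ is a hitting set of size $k$, since then
$b=u_1$. In all other cases it is negative. If instead $H=\{b\}$, then
$b$ has at least $c(2N-1)$ vetoes, whereas $p$ has at most
$K+c+2n<c(2N-k+2)<c(2N-1)$.

Thus, if $H$ is a hitting set of size $k$, then $p$ is safe, and wins,
after $U-H$ is deleted.

In a no-instance, every permitted deletion leaves a set $H$ with
$|H|\ge k$ and $\Delta(H)<0$. So $p$ alone has the most vetoes in the
first round. Moreover, $p$ is not a majority candidate: it is the
favorite of at most $cN+c(N-k)+2n<2cN$ votes, and at least $K+ck>2cN$
votes have another favorite. Hence $p$ is not a winner under either
system.
\end{proof}

\subsection{Voter Control}\label{sec:voter}

To keep the base $2$, we use one voter per element and only two further
voters. The counting is done by the number of rounds.

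\begin{construction}\label{con:voters}
Given $(U,\cS,k)$, let $V=U\cup\{J_1,J_2\}$. We call the members of $U$
\emph{element voters} and $J_1,J_2$ \emph{judges}. Some candidates are
\emph{markers}. Each marker $d$ has one owner in $V$ and a label
$\lambda(d)\subseteq U$:
\begin{itemize}
\item Each element voter owns $N$ markers, labeled
$\{u_1\},\dots,\{u_N\}$.
\item $J_1$ owns $N-k-1$ markers labeled $\emptyset$ and, for each
$S\in\cS$, $N$ markers labeled $S$.
\item $J_2$ owns $k-1$ markers labeled $\emptyset$.
\end{itemize}
Besides the markers, $C$ contains a block $E_d=\{e_{d,v}\mid v\in V\}$
for each marker $d$, a candidate $t_v$ for each $v\in V$, and $p$ and
$q$. Fix an order of the markers and an order
$\pi=\langle\cdots\ p\ q\rangle$ of $C$. To obtain the vote of $v$,
concatenate
\begin{enumerate}
\item one segment for each marker $d$ in turn, which begins with $d$ if
$v\in\lambda(d)$ and with $e_{d,v}$ otherwise, and continues with all
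of $E_d$;
\item the markers owned by $v$;
\item the candidate $q$, if $v$ is a judge;
\item the order $\pi$.
\end{enumerate}
Keep only first occurrences, and move $t_v$ to the end.
\end{construction}

An element voter $v$ ranks only $t_v$ above $q$. So among two or more
candidates at most one element voter vetoes $q$, and
\begin{equation}\label{eq:three}
q \text{ has at most three vetoes whenever it has an opponent.}
\end{equation}

Let $V'\subseteq V$ and $X=V'\cap U$. We say that $J_1$ \emph{fires} if
$J_1\in V'$ and $X$ is a hitting set of size at most $k$. We say that
$J_2$ \emph{fires} if $J_2\in V'$ and $|X|\le N-k$.

\begin{lemma}\label{lem:voters}
Let $|X|\ge5$. If a judge fires, then $p$ wins $(C,V')$. Otherwise, $q$
wins $(C,V')$.
\end{lemma}

\begin{proof}
We claim that veto elimination first works through the segments in
order. The segment of $d$ removes all of $E_d$, removes $d$ exactly if
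$\lambda(d)\cap X\ne\emptyset$, and removes nobody else.

Suppose this holds for the markers before $d$. Then every entry in the
earlier segments of the votes in $V'$ is gone, while $d$ and $E_d$ are
present. In the next round $d$ has $|\lambda(d)\cap X|$ vetoes, and the
other voters veto distinct members of $E_d$. So $d$ is removed exactly
if $\lambda(d)\cap X\ne\emptyset$. In either case, all voters in $V'$
then veto members of $E_d$ until that block is exhausted. The process
does not stop meanwhile, as $p$ has no veto. This proves the claim.

Every vote in $V'$ now begins with the surviving markers of its voter.
An element voter has $L=N-|X|$ of them, and the judges have
\[
L_1=N-k-1+N\cdot\miss(X)\qquad\text{and}\qquad L_2=k-1 .
\]
Thus a judge $J_i\in V'$ fires exactly if $L_i<L$. Let $L^*$ be the
least of $L$ and the $L_i$ with $J_i\in V'$. In each of the next $L^*$
rounds, every voter vetoes one of his or her own markers. These markers
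are distinct, so all of them are removed.

If a judge fires, then $L^*<L$. In the following round $q$ has at least
one veto and everyone else has at most one, so $q$ is removed. A voter
$v$ can rank only $q$ and $t_v$ above $p$. Without $q$, candidate $p$
therefore has no veto among three or more candidates, and at most one
among two. As $|V'|\ge5$, $p$ is safe.

If no judge fires, then $L^*=L$. Each $v\in X$ now ranks the remaining
candidates as $\pi$ does, apart from $t_v$. In any set of at least two
of them that includes $q$, the one that comes first in $\pi$ has at
least $|X|-1\ge4$ vetoes. By~\eqref{eq:three}, $q$ is safe.

In both cases no $t_v$ has been removed so far. The voters have thus
had distinct favorites throughout, and Lemma~\ref{lem:safe} applies.
\end{proof}

In the next two proofs, $p$ is designated in the constructive cases and
$q$ in the destructive ones.

\begin{theorem}\label{thm:avdv}
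Hitting Set reduces in polynomial time, with $\nu=N+1$, to constructive
and destructive control by adding voters and by deleting voters.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:voters} without the vote of $J_2$. For adding
voters, start with $J_1,u_1,\dots,u_5$, let the other element voters
form the pool, and let $\ell=N$. For deleting voters, start with
$U\cup\{J_1\}$ and let $\ell=N-k$.

Every permitted action leaves at least five element voters. By
Lemma~\ref{lem:voters}, it succeeds exactly if $J_1$ fires, which is
impossible in a no-instance. If $H$ is a hitting set of size $k$, then
$H$ contains $u_1,\dots,u_5$. So in both scenarios the chair can
produce $H\cup\{J_1\}$, and there $J_1$ fires.
\end{proof}

\begin{theorem}\label{thm:pv}
Hitting Set reduces in polynomial time, with $\nu=N+2$, to constructive
and destructive control by partition of voters, in both TE and TP.
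\end{theorem}

\begin{proof}
Use the election $(C,V)$ of Construction~\ref{con:voters}. If $H$ is a
hitting set of size $k$, take $V_1=H\cup\{J_1\}$ and
$V_2=(U-H)\cup\{J_2\}$. Each part has at least five element voters and
a judge who fires. So $p$ wins both parts and is the only finalist.

Now consider a no-instance and any partition, say with $J_2\in V_2$.
Judge $J_1$ never fires. If $V_1$ has at least five element voters,
then $q$ wins $(C,V_1)$. Otherwise $V_2$ has at least $N-4>N-k$ element
voters, so $J_2$ does not fire and $q$ wins $(C,V_2)$. Hence $q$ wins
one part and is promoted. Call the other part $V''$.

If $V''$ is empty, the final is $(\{q\},V)$ in model TE and $(C,V)$ in
model TP, and $q$ wins both. If $V''$ has at least five element voters,
it has a single winner. Otherwise $1\le|V''|\le6$, and $V''$ has at
most six winners, since tied winners share all vetoes equally. In these
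last two cases there are at most seven finalists. As $|V|\ge22$, in
every nonempty set of finalists somebody has at least four vetoes.
By~\eqref{eq:three}, $q$ is safe in the final and wins it.
\end{proof}

\subsection{Control with a Budget}\label{sec:budget}

We return to Construction~\ref{con:circuit}, now with gates.

\begin{lemma}\label{lem:gap}
Fix a budgeted control type. Given an instance $(F,k)$ of Weighted
Circuit Satisfiability with $N$ inputs and an integer $T>3N$, one can
build in time polynomial in $|F|+T$ a control instance, with the budget
left open, such that:
\begin{enumerate}
\item if $(F,k)$ is a yes-instance, some action of size at most $2k$
succeeds;
\item otherwise, no action of size less than $T-N$ succeeds;
\item $\nu\le T\mu$, where $\mu\ge N$ is a polynomial in $|F|$ that does
not depend on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the inputs and gates of $F$, in topological order, as the nodes of
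a program. Write $g'$ and $g''$ for the arguments of a gate $g$, and put
\[
Q(x)=\sum_{\text{gates } g}(x_g-1+x_{g'}x_{g''})^2+(1-x_{\rm output})
+\Bigl(\sum_{\text{inputs } e}x_e-k\Bigr)^2 .
\]
Let $f$ be $2Q-1$, made multilinear by replacing $x_e^2$ with $x_e$.
Then $W$ is polynomial in $|F|$. Moreover, $f(x)<0$ exactly if $x$
records an accepting evaluation of $F$ on an assignment with $k$ ones.
So $f$ is positive for no-instances. Apply
Construction~\ref{con:circuit}, and designate $p$ in the constructive
and $q$ in the destructive cases. For a yes-instance, let $Y$ be the set
of the $k$ true inputs of a solution.

\emph{Deleting candidates, destructive case.} Let the inputs be free
nodes. In a yes-instance, deleting $Y$ makes $p$ win by
Lemma~\ref{lem:run}. In a no-instance, no deletion succeeds, by
Lemma~\ref{lem:sound}.

\emph{Deleting candidates, constructive case.} In the same election,
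replace $q$ in every vote by the sequence $q_1\cdots q_T$ of copies. In
any subelection containing a copy, the first remaining copy has the
vetoes that $q$ would have, the other copies have none, and all other
counts are unchanged.

In a yes-instance, delete $Y$. The election runs as in the proof of
Lemma~\ref{lem:run}, except that round $s+1$ occurs once for each copy.
Then $p$ is safe and wins. In a no-instance, fewer than $T$ deletions
leave a copy. By Lemma~\ref{lem:sound}, veto elimination neither
removes a copy nor stops until only copies remain. By the same lemma, a
majority prefers each copy to $p$, so $p$ is never a majority
candidate. Hence $p$ is not a winner under either system.

\emph{Adding candidates.} Before forming $f$, negate every input of $F$
by a NAND gate and replace $k$ by $N-k$ in $Q$. Let the inputs be free
nodes, and make them the spoilers. Adding $Y$ gives value $0$ to
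exactly the inputs in $Y$, so $p$ wins by Lemma~\ref{lem:run}. In a
no-instance, $q$ wins whatever is added.

\emph{Adding and deleting voters.} Let the inputs be switches
$a_1,\dots,a_N$, with no free nodes. The electorate consists of $T$
copies of $V$ and, for each switch $a_i$, one further vote from
$[b_i]$. Thus initially $d_i=-1$ for every switch. For adding voters,
the pool contains two votes from $[a_i]$ for each switch $a_i$.

In a yes-instance, for each $a_i\in Y$ the chair adds these two votes,
or deletes two votes from bundles $[b_i]$. Either action changes $d_i$
to $1$. The result is a $T$-variant of $V$, because $N+2k\le3N<T$, and
$p$ wins by Lemma~\ref{lem:run}. In a no-instance, every action of size
less than $T-N$ yields a $T$-variant, and $q$ wins by
Lemma~\ref{lem:sound}.

In all cases $\nu\le T(|C|+|V|+3N)$, where $(C,V)$ is the election of
Construction~\ref{con:circuit}. This gives the third property.
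\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 3 and 4]
An action of size at most $\ell$ can be guessed with $O(\ell\log|I|)$
bits and checked in polynomial time, so the budgeted problems are in
W[P]. For hardness, apply Lemma~\ref{lem:gap} with $T=3N+1$ and the
budget $\ell=2k$, which is less than $T-N$.

For part~4, take $T=(4\mu^2)^{\lceil1/\varepsilon\rceil}$. This exceeds
$3N$ and is polynomial in $|F|$ for fixed $\varepsilon$. On a
yes-instance, an approximation within $\nu^{1-\varepsilon}$ returns a
successful action of size at most
\[
2k(T\mu)^{1-\varepsilon}\le2\mu^2\,T^{1-\varepsilon}\le T/2<T-N .
\]
A no-instance has no such action. So a polynomial-time approximation
would decide an NP-complete problem.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:concl}

Iterating SP-AV removes its three vulnerabilities and makes all $22$
control problems, under SETH, essentially as hard as exhaustive search.
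The same is true of Coombs voting. No system with a polynomial-time
winner problem can force a base larger than $2$, or have budgeted
control problems outside W[P]. In these two respects
Theorem~\ref{thm:main} cannot be improved.

Only Construction~\ref{con:voters} relies on the simultaneous removal
of tied candidates. In the other constructions, each relevant round has
a unique candidate with the most vetoes, or else the eventual winner is
safe. So if ties are instead broken by removing one candidate at a
time, NP-hardness persists for the $18$ types other than partition of
voters. The SETH bounds for candidate control and the lower bounds in
parts~3 and~4 persist as well. We leave the remaining statements open
for such tie-breaking.

The protection has a price. These systems have no immunities and are
not monotonic. Is there a natural monotonic system that satisfies
Theorem~\ref{thm:main}? Finally, all our bounds concern the worst case.
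The question raised in~\cite{ENR} about the difficulty of controlling
typical elections is not settled by them.

\end{document}
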